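# On the Exact Cost of Index Computation in Decentralized Multi-player Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single player and multiplayer Bernoulli bandits in which each computation of indices costs $C$, the horizon $T$ is unknown, and players can communicate only through collisions. The optimal order of regret in this model is known to be logarithmic, and we ask how the optimum depends on $C$. We show that regret plus computation cost grows optimally as $c\log T+2\sqrt{Cc\log T}+o(\sqrt{\log T})$, where $c$ is the Graves–Lai constant. The lower bound holds on average over horizons for every policy with a uniform polylogarithmic guarantee, even a centralized one. One decentralized policy attains it, for every single player instance with a unique best arm and for almost every multiplayer instance. The same policy has the optimal leading term whenever the optimal matching is unique, and has logarithmic regret when there are ties. The optimal number of computations is of order $\sqrt{\log T}$.

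## I. Introduction

In a multi-armed bandit, a player must explore arms that look inferior before she can safely exploit the one that looks best. Lai and Robbins [1] showed that this costs $c\log T$ in regret, for an explicit constant $c$. Graves and Lai [2] extended the result to structured problems, which include the assignment of several users to wireless channels. Both results assume that observations are processed for free. A battery-powered radio, however, spends energy whenever it recomputes its indices, and radios that share channels must also agree on what to do next.

Kalathil, Nayyar and Jain [3] modeled this by adding a cost $C$ to the regret for each computation, and obtained $O(\log^2T)$ regret. Their later policies $\mathtt{E^3}$ and $\mathtt{dE^3}$ [4] compute once between exploitation phases of doubling length. These achieve $O(\log^{1+\delta}T)$, or $O(\log T)$ when a bound on the gap is known. That paper also asked whether decentralization carries an inherent cost. Shi et al. [5] have since obtained $O(\log T)$ without knowledge of the gap. For one player, a policy of Jin et al. [6] attains the leading term $c\log T$ for every $C$.

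The parameter that distinguishes this model is thus absent from the best known asymptotics. This leaves two questions. How much does costly computation add to the optimal regret? And how often should the players compute?

We show that the optimal regret, including computation, is

$$c\log T+2\sqrt{C\,c\log T}+o\big(\sqrt{\log T}\big), \tag{1}$$

in the sense of Corollary 1. The players should compute $\Theta(\sqrt{\log T})$ times. This lies strictly between the $\log T$ computations of [4] and the roughly $\log\log T$ of [6].

The second term arises because a player who will not look at her data again until time $t'$ must finish now all the exploration that time $t'$ requires. Computing less often therefore means exploring further in advance.

The expansion (1) is attained by a decentralized policy in which every transmitted bit occupies a time slot and counts toward regret. For almost every instance, decentralization therefore affects neither of the first two terms. The second term remains undetermined on a null set of multiplayer instances.

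Section II gives the model and Section III reviews earlier results. Section IV states the lower bound, the policy and its guarantees. Section V gives an example. Proofs are in the appendices.

## II. Model and problem formulation

Logarithms are natural, and $\mathrm{kl}(x,y)$ is the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$.

### A. Single player model

There are $N\ge2$ arms with independent Bernoulli rewards. A policy has a random seed and chooses *computation times* $0=\tau_0<\tau_1<\cdots$, possibly finitely many. At the end of slot $\tau_s$, the player reads the rewards collected so far. The time $\tau_{s+1}$ and the actions in slots $\tau_s+1,\dots,\tau_{s+1}$ must be functions of the seed and of the rewards up to $\tau_s$. Any schedule of arms may be followed between computations. The policy does not know $T$.

Let $m(T)$ be the number of computations by time $T$, and let $R_\mu(T)$ be the expected regret under the means $\mu$. Following [3], [4], the objective is

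$$\tilde R_\mu(T)=R_\mu(T)+C\,\mathbb E_\mu[m(T)],\qquad C\ge0. \tag{2}$$

### B. Multiplayer model

There are $M\le N$ players, who know $M$ and their own indices. We call a player–arm pair $e=(i,j)$ an *edge*. If player $i$ is alone on arm $j$, she receives a Bernoulli reward of mean $\mu_e$. Rewards are independent across edges and slots. Players who choose the same arm receive zero and sense the collision. A player may also stay idle.

Let $\Theta=(0,1)^{M\times N}$. Let $\mathcal P$ be the set of matchings of all players to arms, each viewed as a set of $M$ edges. For a set of edges $k$, write $\mu(k)=\sum_{e\in k}\mu_e$. The gap of $k\in\mathcal P$ is $\Delta_k=\max_{k'\in\mathcal P}\mu(k')-\mu(k)$. We write $\Delta_{\min}$ for the smallest positive gap, or $1$ if there is none. Let $\Theta_1\subset\Theta$ be the set of instances with a unique optimal matching $k^*$.

Regret is measured against always playing an optimal matching. A computation is charged once, however many players take part. A *centralized* policy chooses joint actions under the rule of Section II-A.

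A policy is *decentralized* if each player uses only her own seed, her own collision indicators, and those of her own rewards that she has read. Collisions are determined by the actions, so decentralized policies are special cases of centralized ones. The single player model is the case $M=1$.

We call a policy *regular* if there is $p\ge1$ such that

$$R_\mu(T)\le\big(\log T+1/\Delta_{\min}(\mu)\big)^p\quad\text{for all }\mu\in\Theta_1,\ T\ge8. \tag{3}$$

The usual finite-time bounds for UCB-type policies imply (3). A stronger uniformity assumption of the same kind is used for second-order lower bounds in [9].

### C. The exploration constant

For $n\in\mathbb R_+^{\mathcal P}$, let $n[e]=\sum_{k\ni e}n_k$. We write $\|\cdot\|$ for the $\ell_1$ norm. For $\mu\in\Theta_1$, let $\Lambda(\mu)$ be the set of $\lambda\in\Theta$ that agree with $\mu$ on $k^*$ and satisfy $\lambda(k)\ge\lambda(k^*)$ for some matching $k\ne k^*$. Define

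$$I(n,\mu)=\inf_{\lambda\in\Lambda(\mu)}\sum_e n[e]\,\mathrm{kl}(\mu_e,\lambda_e),$$

$$c(\mu)=\min\big\{\langle\Delta,\eta\rangle:\ \eta\ge0,\ \eta_{k^*}=0,\ I(\eta,\mu)\ge1\big\}. \tag{4}$$

This is the Graves–Lai program for matchings [2], [10]. Let $\eta(\mu)$ be its minimizer of least Euclidean norm. For $M=1$, with best mean $\mu^*$, we have $\eta_j=1/\mathrm{kl}(\mu_j,\mu^*)$ for each suboptimal arm, and $c$ is the Lai–Robbins constant.

We call $\mu\in\Theta_1$ *smooth* if, in a neighborhood of $\mu$, the map $\eta(\cdot)$ is twice continuously differentiable and the set $\{k:\eta_k>0\}$ is constant.

**Lemma 1.** *The smooth instances form an open subset of $\Theta$ of full Lebesgue measure. If $M=1$, every $\mu\in\Theta_1$ is smooth.*

See Appendix A for the proof.

## III. Prior work

### A. Single player policies

With free computation, the optimal regret is $c\log T$ up to a term of order $\log\log T$; see Garivier, Ménard and Stoltz [9].

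Our rule on computations is that of batched bandits with an adaptive grid [7], [8]. The closest result is due to Jin et al. [6]. For an unknown horizon, they attain $(1+o(1))c\log T$ with a number of batches that exceeds $\log\log T$ by an iterated-logarithm factor. They also prove that $O(\log\log T)$ batches do not suffice. These are statements about the leading term, and they do not determine how (2) depends on $C$.

A cost per stage has also been studied for tests that stop after one decision, for instance by Bartroff [11].

### B. Multiplayer policies

Centralized policies with free computation attain the Graves–Lai constant to first order in structured bandits [12], [13]. Decentralized policies attain the centralized constant when all players have the same means [14]. For player-dependent means, the bounds of [3], [4] were improved by Boursier et al. [15] and then by the BEACON policy [5]. Its regret is of order $M^2N\log T/\Delta_{\min}$, up to factors logarithmic in $N$.

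Our policy borrows several ideas:

- Signaling by collisions is from [16], and differential encoding is from [5].
- Following a plug-in solution of (4), with forced exploration and a test before exploiting, is as in [12], [13]. Xu et al. [17] use such a scheme with superexponential epochs for a different matching problem.
- Our tracking rule switches between the direct and cumulative rules of [18]. The cumulative rule was shown in [19] to tolerate multiple optimal allocations.
- Balancing a fixed charge against stock held in advance goes back to Harris [20], and random offsets are standard in online algorithms [21].

What is new is the expansion (1). It requires a lower bound in terms of the next computation time, and a policy whose estimation and communication losses are both $o(\sqrt{\log T})$.

## IV. Second-order optimal bandit policies

### A. Lower bound

Let $\sigma(T)$ be the smaller of $T^2$ and the first computation time after $T$. If there is no later computation, set $\sigma(T)=T^2$.

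**Theorem 1.** *Consider a regular centralized policy and $\mu\in\Theta_1$, and write $c=c(\mu)$.*

*(i) We have*

$$R_\mu(T)\ge c\,\mathbb E_\mu[\log\sigma(T)]-O(\log\log T). \tag{5}$$

*(ii) For every $C\ge0$,*

$$\liminf_{U\to\infty}\frac1{\log U}\int_1^U\frac{\tilde R_\mu(\lfloor\exp u\rfloor)-cu}{\sqrt u}\,\frac{du}{u}\ \ge\ 2\sqrt{Cc}. \tag{6}$$

*(iii) If $C>0$ and $\tilde R_\mu(T)\le c\log T+O(\sqrt{\log T})$, then $\mathbb E_\mu[m(T)]=\Theta(\sqrt{\log T})$.*

See Appendix B for the proof.

An informal calculation explains the constant. Suppose computations are $g(u)$ apart on the scale $u=\log t$. Exploration is then ahead of need by $g(u)/2$ on average, so the excess cost is $c\,g(u)/2+C\int_0^udv/g(v)$. The choice $g(u)=2\sqrt{Cu/c}$ makes each term equal to $\sqrt{Ccu}$.

### B. The policy $\mathtt{dE^3}$-$\mathtt{RS}$

The suffix stands for *randomly spaced*. Level $v$ begins at slot $t_v=\lceil\exp v\rceil$, and epoch $l$ runs from level $u_l=l^3$ to level $u_{l+1}$. Sample means use exploration rewards only. The vector $n^l$, known to all players, counts the exploration plays of each matching before epoch $l$.

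**Planning phase.** At the start of the epoch, the players compute and broadcast their success counts. All of them then know the matrix $\nu^l$ of sample means. Let $k^l$ be an optimal matching for $\nu^l$, with ties broken in a fixed order.

If $\nu^l\in\Theta_1$ and $\|\eta(\nu^l)\|\le\log l$, put $\eta^l=\eta(\nu^l)$ and $c^l=c(\nu^l)$. Otherwise put $\eta^l=0$ and $c^l=1$. Update

$$y^l=\begin{cases}u_l\eta^l&\text{if }\|u_l\eta^l-z^l\|\le l^{7/4},\\ z^l&\text{otherwise,}\end{cases}\qquad z^{l+1}=y^l+(u_{l+1}-u_l)\eta^l. \tag{7}$$

Here $z^l$ is the allocation planned so far. It is replaced by the current plug-in allocation when the two are close.

For integers $v\in(u_l,u_{l+1}]$ and $h\in[0,l^3]$, the *target* at level $v$ with *margin* $h$ is

$$n^l_k(v,h)=\max\Big\{n^l_k,\ \big\lceil y^l_k+(v-u_l+h)\eta^l_k\big\rceil,\ l+1,\ l^6\mathbf 1\{k=k^l\}\Big\}. \tag{8}$$

For $n=n^l(v,h)$, a matrix $x\in[0,1]^{M\times N}$ *passes the test* if, for every edge $e$,

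$$|x_e-\nu^l_e|\le\rho_e:=2(\log l)\sqrt{\frac1{n^l[e]}-\frac1{n[e]}}. \tag{9}$$

The margin $h$ is *safe* if

$$\sum_e n[e]\,\mathrm{kl}(x_e,\lambda_e)\ge v+l \tag{10}$$

for every such $v$, every $x$ that passes, and every $\lambda\in\Theta$ under which $k^l$ is suboptimal. Let $h_l$ be the smallest safe margin. If there is none, put $h_l=0$ and turn on the *alarm*.

Finally, set

$$g_l=1+\Big\lfloor\min\Big\{l^2,\ 2\sqrt{Cu_l/c^l}\Big\}\Big\rfloor. \tag{11}$$

Player 1 draws $\xi_l$ uniformly from $\{0,\dots,g_l-1\}$ and broadcasts it. The integers congruent to $\xi_l$ modulo $g_l$ cut $[u_l,u_{l+1})$ into *blocks*.

**Exploration phase.** In a block ending at level $v$, the players first play matchings in a fixed order until the counts reach $n^l(v,h_l)$. They then compute, and each checks (9) on her own sample means. Each broadcasts one bit, equal to $1$ if her check failed. Any $1$ turns on the alarm for the rest of the epoch.

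**Exploitation phase.** If the alarm is off, the players play $k^l$ for the rest of the block. Otherwise they give these slots to the backup policy of Section IV-D.

> **Algorithm 1: $\mathtt{dE^3}$-$\mathtt{RS}$**
>
> 1. **Initialization:** Explore each matching $l_0$ times and play a fixed matching until epoch $l_0$ begins. Set $z^{l_0}=0$.
> 2. **For** $l=l_0,l_0+1,\dots$:
>    - Turn off the alarm and run the planning phase.
>    - **For** each block of the epoch, with right endpoint $v$:
>      - Explore up to $n^l(v,h_l)$, whatever the state of the alarm.
>      - Compute, test (9), and exchange the alarm bits.
>      - Through slot $t_v-1$, play $k^l$ if the alarm is off, and resume the backup policy if it is on.

By induction, $\|y^l\|,\|z^l\|\le u_l\log l$. Hence, for $l_0$ large enough depending only on $M$ and $N$, every target in epoch $l$ satisfies

$$n_k\le l^6,\qquad n[e]\le l^7. \tag{12}$$

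Planning takes $O(\log l)$ slots, and every block has at least $\exp(l^3)$ slots. So the phases fit in their blocks.

### C. Regret analysis

Apart from a constant for initialization, the regret splits as

$$\tilde R=\tilde R^O+\tilde R^I+\tilde R^C+\tilde R^B.$$

The terms account for exploration, exploitation, computation together with communication, and the backup policy.

**Theorem 2.** *For every $C\ge0$, the policy $\mathtt{dE^3}$-$\mathtt{RS}$ is decentralized and regular, and it satisfies the following.*

*(i) For every $\mu\in\Theta$, $\tilde R_\mu(T)=O(\log T)$.*

*(ii) For every $\mu\in\Theta_1$, $\tilde R_\mu(T)\le(c(\mu)+o(1))\log T$.*

*(iii) For every smooth $\mu$ and every $\delta>0$,*

$$\tilde R_\mu(T)\le c(\mu)\log T+2\sqrt{C\,c(\mu)\log T}+O\big(\log^{1/3+\delta}T\big).$$

See Appendix C for the proof. The limit superior of a function is at least the limit inferior of its averages in (6). The two theorems therefore give our main result.

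**Corollary 1.** *For every smooth $\mu$,*

$$\min_{\text{regular policies}}\ \limsup_{T\to\infty}\frac{\tilde R_\mu(T)-c(\mu)\log T}{\sqrt{\log T}}=2\sqrt{C\,c(\mu)}.$$

*The minimum is the same over centralized and decentralized policies, and one policy attains it for all smooth $\mu$.*

*Remark 1.* The square-root term requires both costly computation and an unknown horizon. If $T$ is known, cut blocks only at the levels $u_l$ and $\lfloor\log T\rfloor+1$. The proof of Theorem 2(iii) then gives $c\log T+O(\log^{1/3+\delta}T)$. Cutting only at the $u_l$ gives a regular policy that meets this bound at the end of each epoch without knowing $T$. Thus (6) cannot be strengthened to hold at every horizon.

### D. Communication and the backup policy

During communication, each player has a home arm in a commonly known matching. In a slot reserved for the pair $(i,i')$, player $i$ sends $1$ by playing the home arm of $i'$, and sends $0$ by staying home. Everyone else stays home, so $i'$ senses a collision exactly when the bit is $1$. Broadcasting one bit takes $M-1$ slots.

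For the alarm bits, the home matching is $k^l$. These slots cause no regret when $k^l$ is optimal and all checks pass. Other messages use a fixed home matching.

The backup policy has its own clock and samples, and is paused when not in use. Its guarantee is of a known type [5]. We give a short proof in Appendix D to include the computation cost.

**Lemma 2.** *There is a decentralized policy and a constant $K=K(M,N)$ such that, for all $\mu\in\Theta$ and $t\ge2$,*

$$R_\mu(t)\le K(1+1/\Delta_{\min})\log t,\qquad m(t)\le K\log t.$$

## V. An example

Consider the four-armed instance simulated in [4], with means $0.1,0.5,0.6,0.9$. Here

$$c=\frac{0.8}{\mathrm{kl}(0.1,0.9)}+\frac{0.4}{\mathrm{kl}(0.5,0.9)}+\frac{0.3}{\mathrm{kl}(0.6,0.9)}\approx2.20.$$

For $C=1$, the expansion (1) is approximately $2.20\log T+2.97\sqrt{\log T}$. After computing at time $t$, the policy typically computes next near $t\exp(1.35\sqrt{\log t})$. A doubling schedule spends about $1.44\log T$ on computation alone.

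These figures are asymptotic. The parameters of Algorithm 1 were chosen to simplify the proof, and we make no claim about short horizons or running time.

## VI. Conclusion

A cost $C$ per computation adds $2\sqrt{Cc\log T}$ to the optimal regret when the horizon is unknown. On smooth instances, players who coordinate only through collisions match a central controller in both the first and the second term.

Two questions remain open. One is the second term at non-smooth multiplayer instances. The other is the constant when each player pays separately for her own computations, in which case the players may prefer different schedules.

## Appendix A: Proof of Lemma 1 and a stability estimate

### A. Smooth instances

As an infimum of nonnegative linear forms, $I(\cdot,\mu)$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. It does not depend on $n_{k^*}$.

Every $\lambda\in\Lambda(\mu)$ differs from $\mu$ by at least $\Delta_{\min}/M$ on some edge outside $k^*$. By Pinsker's inequality, a large constant allocation to the suboptimal matchings is therefore feasible in (4). The minimizers form a nonempty compact convex set, so $\eta(\mu)$ is well defined. Also $c(\mu)>0$, and homogeneity gives

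$$\langle\Delta,n\rangle\ge c(\mu)\,I(n,\mu)\quad\text{for all }n\ge0. \tag{13}$$

**Fact 1** ([22], [23]). Let $f$ be a map on a subset of $\mathbb R^d$ whose graph is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. Then its domain is a finite union of $C^2$ cells, on each of which $f$ is $C^2$. Each cell is either open or Lebesgue null.

*Proof of Lemma 1.* The map $\eta$ is definable, since infima and least-norm minimizers are expressed by first-order formulas. Split $\Theta_1$ into the finitely many definable sets on which $k^*$ and the support of $\eta$ are constant, and apply Fact 1 to each. Points of open cells are smooth, and $\Theta\setminus\Theta_1$ lies in finitely many hyperplanes. Openness follows from the definition. For $M=1$, use the formula in Section II-C. ∎

### B. Stability

Write $|n|=\sum_{k\ne k^*}n_k$, so that $\sum_{e\notin k^*}n[e]\le M|n|$. Directly from the formula for $\mathrm{kl}$,

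$$\mathrm{kl}\big(x,y+\theta(1-y)\big)\le\mathrm{kl}(x,y)+\log\frac1{1-\theta}\le\mathrm{kl}(x,y)+2\theta,\qquad0\le\theta\le\tfrac12. \tag{14}$$

**Lemma 3.** *Let $0<\epsilon\le\beta<1/2$ and $x,\nu\in[\beta,1-\beta]^{M\times N}$, where $\nu$ has a unique optimal matching $k^*$. Let $\lambda\in\Theta$ satisfy $\lambda(k)\ge\lambda(k^*)$ for some matching $k\ne k^*$. There is $K=K(\beta,M,N)$ such that, for all $n\ge0$,*

$$\sum_{e\notin k^*}n[e]\,\mathrm{kl}(x_e,\lambda_e)\ge I(n,\nu)-K\log\frac1\epsilon\sum_{e\notin k^*}n[e]\,|x_e-\nu_e|-K|n|\Big(\epsilon+\sum_{e\in k^*}|\lambda_e-\nu_e|\Big).$$

*Proof.* Let $\lambda'=\nu$ on $k^*$. For $e\notin k^*$, let $\lambda'_e$ be the point of $[\epsilon,1-\epsilon]$ nearest to $\lambda_e$. Since $|\partial_x\mathrm{kl}(x,y)|\le2\log(1/\epsilon)$ on $[\epsilon,1-\epsilon]^2$, we have for $e\notin k^*$

$$\mathrm{kl}(x_e,\lambda_e)\ge\mathrm{kl}(x_e,\lambda'_e)\ge\mathrm{kl}(\nu_e,\lambda'_e)-2\log(1/\epsilon)\,|x_e-\nu_e|.$$

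Put $s=M\epsilon+\sum_{e\in k^*}|\lambda_e-\nu_e|$. It remains to show that

$$\sum_{e\notin k^*}n[e]\,\mathrm{kl}(\nu_e,\lambda'_e)\ge I(n,\nu)-Ks|n|.$$

Setting all coordinates outside $k^*$ to $1-\beta$ shows that $I(n,\nu)=O(|n|)$. This settles the case $s>\beta/2$.

Otherwise put $\theta=s/\beta$ and $V=\nu(k^*\setminus k)$. Then $\lambda'(k\setminus k^*)\ge V-s$, and $k\setminus k^*$ has at least $V+\beta$ edges. Replace $\lambda'_e$ by $\lambda'_e+\theta(1-\lambda'_e)$ on these edges. Their sum becomes at least $(1-\theta)(V-s)+\theta(V+\beta)\ge V$. The resulting matrix is in $\Lambda(\nu)$, and (14) gives the claim. ∎

Now fix $\mu\in\Theta_1$, and a small closed cube $Q\subset[\beta,1-\beta]^{M\times N}$ centered at $\mu$ on which $k^*$ is the unique optimal matching. For $x,\nu\in Q$, apply Lemma 3 with $\lambda\in\Lambda(x)$ and $\epsilon=\|x-\nu\|_\infty$, and then exchange $x$ and $\nu$. This gives

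$$|I(n,x)-I(n,\nu)|=O\big(|n|\,\epsilon\log(1/\epsilon)\big). \tag{15}$$

The Pinsker argument above is uniform on $Q$, so $\eta(\cdot)$ is bounded there. By (15), $\eta(\nu)$ becomes feasible for $x$ after multiplication by $1+O(\epsilon\log(1/\epsilon))$, for small $\epsilon$. Hence $c(\cdot)$ is continuous on $Q$.

## Appendix B: Proof of Theorem 1

Choose $\beta\in(0,1/2)$ with $\mu\in[\beta,1-\beta]^{M\times N}$.

### A. The next computation time

Let $T$ be large and put $u=\log T$. In each slot, the collision-free plays form a partial matching. Complete it to a matching by a fixed rule, which is possible because $N\ge M$. Let $\bar n_k$ be the expected number of slots up to $T$ whose completion is $k$. Then

$$R_\mu(T)\ge\langle\Delta,\bar n\rangle,$$

and so $|\bar n|=O(u^p)$ by (3). The expected number of samples of edge $e$ is at most $\bar n[e]$.

*Separating the alternative.* Fix $\lambda\in\Lambda(\mu)$. In computing $I(\bar n,\mu)$ we may assume $\lambda\ge\mu$ coordinatewise, since replacing $\lambda$ by $\max(\lambda,\mu)$ keeps it in $\Lambda(\mu)$ and increases no divergence.

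Put $\theta=u^{-p-1}$. Let $\lambda'=\mu$ on $k^*$, and for $e\notin k^*$ let

$$\lambda'_e=\lambda_e+\theta(1-\lambda_e)-\zeta_e,\qquad\zeta_e\in[0,\theta\beta/(2M)].$$

Then $\mu_e\le\lambda'_e<1$, and (14) gives $\mathrm{kl}(\mu_e,\lambda'_e)\le\mathrm{kl}(\mu_e,\lambda_e)+2\theta$. As in the proof of Lemma 3, some matching $k$ satisfies $\lambda'(k)\ge\lambda'(k^*)+\theta\beta/2$.

Any two distinct matchings differ in an edge outside $k^*$. If the $\zeta_e$ are independent and uniform, the values of two given matchings are thus within $\gamma$ of each other with probability at most $4M\gamma/(\theta\beta)$. Take $\gamma=\theta\beta/(4M|\mathcal P|^2)$. By a union bound, we can fix $\zeta$ so that all values are at least $\gamma$ apart. Then $\lambda'\in\Theta_1$, $\Delta_{\min}(\lambda')\ge\gamma$, and $k^*$ is suboptimal under $\lambda'$.

*Change of measure.* Let $\mathcal F_T$ be generated by the seeds and the rewards up to $T$. Write $\sigma=\sigma(T)$, and let $A$ be the event that $k^*$ is played in at least half of the first $\sigma$ slots. By the rule on computations, both $\sigma$ and $A$ are $\mathcal F_T$-measurable.

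Under $\mu$, every joint action other than $k^*$ has gap at least $\min(\Delta_{\min},\beta)$. Applying (3) at time $T^2$ to $\mu$ and to $\lambda'$ gives

$$\mathbb P_\mu(A^c)=O(u^p/T),\qquad\mathbb E_{\lambda'}[\sigma\mathbf 1_A]\le\frac2\gamma\Big(2u+\frac1\gamma\Big)^p=u^{O(1)}.$$

Use the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}\exp f$ on $\mathcal F_T$, with $f=\mathbf 1_A\log\sigma$. Together with the chain rule for divergence and $\log\sigma\le2u$, it yields

$$\sum_e\bar n[e]\,\mathrm{kl}(\mu_e,\lambda'_e)\ge\mathbb E_\mu[\mathbf 1_A\log\sigma]-\log\big(1+\mathbb E_{\lambda'}[\sigma\mathbf 1_A]\big)\ge\mathbb E_\mu[\log\sigma]-O(\log u).$$

Replacing $\lambda'$ by $\lambda$ lowers the left side by at most $2\theta M|\bar n|=o(1)$. All constants are independent of $\lambda$. Hence $I(\bar n,\mu)\ge\mathbb E_\mu[\log\sigma]-O(\log u)$, and (13) proves (i).

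### B. Averaging over horizons

Mark on $[1,\infty)$ the logarithms of all computation times and the cubes $1,8,27,\dots$. Let $\phi(u)$ be the distance from $u$ to the first mark strictly above it. Let $\psi(u)$ be the number of marks in $[1,u]$. The cubes ensure that $\phi(u)\le7u^{2/3}$.

For $T=\lfloor\exp u\rfloor$ and large $u$, we have $\log\sigma(T)\ge u+\phi(u)$ and $m(T)\ge\psi(u)-u^{1/3}$. By (5),

$$\tilde R_\mu(\lfloor\exp u\rfloor)-cu\ge\mathbb E_\mu[c\,\phi(u)+C\psi(u)]-O(u^{1/3}). \tag{16}$$

We bound $\int_1^U(c\phi+C\psi)u^{-3/2}du$ on every sample path. Fix $\epsilon\in(0,1)$ and consecutive marks $a<b\le\epsilon^2U$.

- Through $\phi$, the interval $[a,b)$ contributes at least $c(b-a)^2/(2b^{3/2})$.
- Through $\psi$, the mark $a$ contributes $2C(a^{-1/2}-U^{-1/2})\ge2C(1-\epsilon)b^{-1/2}$.

By the arithmetic–geometric mean inequality, the sum of these contributions is at least

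$$2\sqrt{(1-\epsilon)Cc}\;\frac{b-a}{b}\ \ge\ 2\sqrt{(1-\epsilon)Cc}\int_a^b\frac{du}{u+7u^{2/3}}.$$

For large $U$, these intervals cover $[1,\epsilon^2U/8]$. The whole integral is therefore at least $2\sqrt{(1-\epsilon)Cc}\,\log U-O_\epsilon(1)$. The error term in (16) has a bounded integral against $u^{-3/2}$. Divide by $\log U$, let $U\to\infty$, and then let $\epsilon\to0$. This proves (ii).

### C. The number of computations

Since $\sigma(T)\ge T$, inequality (5) and the hypothesis of (iii) give $\mathbb E_\mu[m(T)]=O(\sqrt{\log T})$.

For the reverse bound, put $U=\log T$. The logarithms of the computation times cut $[U/2,U]$ into at most $m(T)+1$ intervals. Let $\phi'(u)$ be the distance from $u$ to the right end of its interval. By Cauchy–Schwarz, the average of $\phi'$ over $[U/2,U]$ is at least $U/(4(m(T)+1))$.

Because $\phi'(u)\le u$, we have $\log\sigma(\lfloor\exp u\rfloor)\ge u+\phi'(u)-2$. Averaging (5) and using Jensen's inequality gives

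$$\frac{cU}{4(\mathbb E_\mu[m(T)]+1)}\le O(\sqrt U).$$

This proves (iii). ∎

## Appendix C: Proof of Theorem 2

Draw in advance an independent sequence of exploration rewards for each edge, and separate sequences for all other slots. Let $\bar X_e(b)$ be the mean of the first $b$ exploration rewards of $e$. Put $W_e(b)=b(\bar X_e(b)-\mu_e)$ and $W_e(0)=0$.

Since $n^{l+1}=n^l(u_{l+1},h_l)$, the quantities in (7), (8) and (11) are functions of the exploration sequences alone. Also $n^l\ge z^l$ and $n^l_k\ge l$.

Let $G_l$ be the event that

$$|W_e(b)-W_e(a)|\le\sqrt{b-a}\,\log l\quad\text{for all }e\text{ and all }0\le a<b\le l^7.$$

By Hoeffding's inequality, $\mathbb P(G_l^c)\le2MNl^{14}\exp(-2\log^2l)$, which decays faster than any power of $l$. On $G_l$, for $1\le a\le b\le l^7$,

$$|\bar X_e(b)-\bar X_e(a)|\le(\log l)\Big(\frac{\sqrt{b-a}}b+\sqrt a\Big(\frac1a-\frac1b\Big)\Big)\le2(\log l)\sqrt{\frac1a-\frac1b}. \tag{17}$$

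So on $G_l$, all tests in epoch $l$ pass.

By (12), the total cost of exploration, computation and communication through epoch $l$, excluding the backup policy, is always $O(l^7)$. The contributions of the events $G_l^c$ to these costs are therefore bounded, even when summed over $l$.

Let $T$ lie in epoch $l$, and put $u=\log T\in[u_l,u_{l+1})$. Asymptotic notation refers to $l\to\infty$. Its constants are deterministic and may depend on $\mu$ and $C$. The symbol $\tilde O$ hides powers of $\log l$.

Put $L=\lceil l^{1/10}\rceil$. For large $l$ we have $n^L_k\le L^6\le l$ and $\|z^L\|\le L^3\log L$. On $G_l$,

$$\|\nu^r-\mu\|_\infty\le(\log l)/\sqrt L=o(1)\qquad(L\le r\le l). \tag{18}$$

### A. Exploitation and regularity

Suppose a suboptimal $k^r$ is exploited in a block of epoch $r$ that ends at level $v$. Then $h_r$ is safe and the sample means passed the test. Taking $\lambda=\mu$ in (10), there are integers $1\le b_e\le r^7$ with

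$$\sum_eb_e\,\mathrm{kl}(\bar X_e(b_e),\mu_e)\ge v+r.$$

For fixed $b$ and $x$, Chernoff's bound and independence give

$$\mathbb P\big(\bar X_e(b_e)=x_e\text{ for all }e\big)\le\exp\Big(-\sum_eb_e\,\mathrm{kl}(x_e,\mu_e)\Big).$$

There are at most $(r^7+1)^{2MN}$ possible pairs $(b,x)$, and the block has at most $\exp v$ slots. Summing over $v$ and $r$,

$$\tilde R^I(T)\le M\sum_{r\ge l_0}(u_{r+1}-u_r)(r^7+1)^{2MN}\exp(-r)=O(1), \tag{19}$$

uniformly in $\mu\in\Theta$. Together with (12) and Lemma 2, this gives

$$R_\mu(T)\le K\log^{7/3}T+K(1+1/\Delta_{\min})\log T\qquad(T\ge8),$$

with $K$ depending only on $M$ and $N$. Hence the policy is regular.

### B. The optimal matching is not unique

Suppose $\mu\notin\Theta_1$. Work on $G_l$ with $l$ large, and let $L\le r\le l$. By (18), $k^r$ is optimal under $\mu$.

If $\nu^r\in\Theta_1$, apply Lemma 3 with $\nu=\nu^r$, $x=\lambda=\mu$, $n=\eta(\nu^r)$ and $\epsilon=(\log l)/\sqrt L$. It gives

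$$0\ge1-O\big(\|\eta(\nu^r)\|\,\epsilon\log(1/\epsilon)\big),$$

so $\|\eta(\nu^r)\|>\log l$. Thus $\eta^r=0$ whether or not $\nu^r\in\Theta_1$.

By (7) and (8), each suboptimal matching has been explored at most $l+1$ times. Hence $\tilde R^O(T)=O(l)$. There are at most $u_{l+1}$ blocks so far, so $\tilde R^C(T)=O(\log T)$. Lemma 2 and (19) now prove (i) for $\mu\notin\Theta_1$. For $\mu\in\Theta_1$, part (i) follows from (ii).

### C. The optimal matching is unique

Let $\mu\in\Theta_1$ and $c=c(\mu)$, and take $Q$ as in Appendix A. Work on $G_l$ with $l$ large. By (18), for $L\le r\le l$ we have $\nu^r\in Q$, $k^r=k^*$ and $\eta^r=\eta(\nu^r)=O(1)$. Hence, for $k\ne k^*$,

$$n^{r+1}_k=\max\Big\{n^L_k,\ r+1,\ \max_{L\le s\le r}\big\lceil z^{s+1}_k+h_s\eta^s_k\big\rceil\Big\}. \tag{20}$$

By induction from (7), each of $y^r$ and $z^r$ has the form

$$\zeta+\sum_{s=L}^rw_s\eta^s,\qquad\zeta\in\{0,z^L\},\quad w_s\ge0,\quad u_r-u_L\le\sum_sw_s\le u_r. \tag{21}$$

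Continuity of $c$ and (15) give $\langle\Delta,\eta^s\rangle=c+o(1)$ and $I(\eta^s,\nu^r)\ge1-o(1)$. By superadditivity, uniformly for $\sqrt l\le r\le l$,

$$\langle\Delta,y^r\rangle\le(c+o(1))u_r,\qquad I(y^r,\nu^r)\ge(1-o(1))u_r. \tag{22}$$

*The margin.* Fix such an $r$ and any target $n=n^r(v,h)$. By (20) and (21), $|n|=O(r^3)$. Let $x$ pass the test, and let $k^*$ be suboptimal under $\lambda$. Since $\rho_e\le2(\log r)/\sqrt r$, we have $x\in Q$.

For $e\in k^*$ we have $n^r[e]\ge(r-1)^6$, so $\rho_e=\tilde O(r^{-3})$. With $a=|\lambda_e-x_e|$ and $K$ from Lemma 3, Pinsker's inequality gives

$$n[e]\,\mathrm{kl}(x_e,\lambda_e)-K|n|\,|\lambda_e-\nu^r_e|\ge2r^6a^2-K|n|(a+\rho_e)\ge-\tilde O(1).$$

Also $I(n,\nu^r)\ge I(y^r,\nu^r)+v-u_r+h$. Lemma 3 with $\epsilon=l^{-3}$ now yields

$$\sum_en[e]\,\mathrm{kl}(x_e,\lambda_e)\ge v+h+I(y^r,\nu^r)-u_r-\tilde O\Big(1+\sum_{e\notin k^*}n[e]\rho_e\Big). \tag{23}$$

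The last term is $\tilde O(r^{5/2})$. Comparing (22) and (23) with (10), a safe margin exists and $h_r=o(r^3)$. In particular, on $G_l$ the alarm stays off throughout epoch $l$.

*Exploration.* For $s<\sqrt l$ we have $h_s\le l^{3/2}$, so $h_s=o(l^3)$ for all $s\le l$. Coordinatewise, $y^s\ge z^s-s^{7/4}$ and $z^{s+1}\ge y^s$. It follows that $z^{s+1}\le y^l+O(l^{11/4})$ for $L\le s\le l$.

By (20), $n^{l+1}_k\le y^l_k+o(l^3)$ for $k\ne k^*$. Then (22) gives $\tilde R^O(T)\le(c+o(1))u$.

*Computation and communication.* Epoch $r$ has at most $3+(u_{r+1}-u_r)/g_r$ computations and $O(\log r)$ planning slots. For large $r$, on $G_r$ its alarm bits cause no regret and $c^r=c+o(1)$. By (11), its cost on $G_r$ is at most

$$\tfrac32\sqrt{C\,c^r\,r}+O(\log r). \tag{24}$$

Summing over $r\le l$ gives $\tilde R^C(T)=O(\sqrt u)$.

*Backup.* Let $J$ be the last epoch with an alarm, or $0$ if there is none. An alarm in a large epoch $r$ requires $G_r^c$, so $J$ has finite moments of all orders.

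The backup policy runs for at most $\exp((J+1)^3)$ slots, and $J$ is independent of its reward sequences. Its cumulative cost, counting each action by its gap, is nondecreasing in its own time. Lemma 2 therefore gives $\tilde R^B(T)=O(\mathbb E[(J+1)^3])=O(1)$.

Together with (19), these bounds prove (ii).

### D. The instance is smooth

Write $\eta=\eta(\mu)$ and let $S$ be its support. Shrink $Q$ so that $\eta(\cdot)$ is $C^2$ with support $S$ on $Q$. Split the edges outside $k^*$ into $E_+$, where $\eta[e]>0$, and $E_0$, where $\eta[e]=0$.

For $\nu\in Q$, the vector $\eta(\nu)$ is also the least-norm minimizer of (4) restricted to allocations supported on $S$. Neither the objective nor the constraint of that restricted program depends on the coordinates in $E_0$. So on $Q$, the functions $\eta(\cdot)$ and $c(\cdot)$ depend only on the coordinates in $E_+\cup k^*$.

We continue to work on $G_l$. By (21), for $k\notin S\cup\{k^*\}$ all targets in epochs $L,\dots,l$ are at most $l+1$. In particular, these targets have $n[e]=O(l)$ for $e\in E_0$.

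*Step 1: the first case of (7) applies.* Let $\sqrt l\le r\le l$. Continuity of $\eta(\cdot)$ and (21) give $z^r=u_r(\eta+o(1))$. Hence $n^r[e]\ge u_r\eta[e]/2$ for $e\in E_+$. The sample means on $E_+\cup k^*$ are then within $\tilde O(r^{-3/2})$ of the true means, so

$$\eta^r=\eta+\tilde O(r^{-3/2}),\qquad c^r=c+\tilde O(r^{-3/2}). \tag{25}$$

At $r=\lceil\sqrt l\rceil$, the error $\|z^r-u_r\eta\|$ is $O(l^{3/2})$. Each application of (7) either keeps this error or resets it to $\tilde O(l^{3/2})$, and then adds at most $\tilde O(l^{1/2})$. Therefore

$$z^r=u_r\eta+\tilde O(l^{3/2})\qquad(\sqrt l\le r\le l+1). \tag{26}$$

Since $3/2<7/4$, we conclude that $y^r=u_r\eta^r$ for $l/2\le r\le l$.

*Step 2: the margin is small.* Let $l/2\le r\le l$, and let $n=n^r(v,h)$ with $h\le l^2$. Because $n^r\ge z^r\ge y^r-l^{7/4}$, we have $n_k-n^r_k=O(l^2)$ for $k\ne k^*$. Thus $\rho_e=\tilde O(l^{-2})$ on $E_+$.

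With the bound on $E_0$, this gives $\sum_{e\notin k^*}n[e]\rho_e=\tilde O(l)$. By Step 1, $I(y^r,\nu^r)\ge u_r$. So (23) shows that $h_r=\tilde O(l)$.

*Step 3: the main fluctuation has mean zero.* Let $k\in S$. By (26) and Step 2, the term with index $s$ in (20) equals $u_{s+1}\eta_k+\tilde O(l^{3/2})$ when $s\ge l/2$. These terms increase in $s$, since $u_{s+1}-u_s\ge3l^2/4$. The terms with $s<l/2$ are at most $(1/8+o(1))u_l\eta_k$. Hence, for $r\in\{l-1,l\}$,

$$n^r_k=\big\lceil(u_r+h_{r-1})\eta^{r-1}_k\big\rceil. \tag{27}$$

For $e\in E_+$, define the deterministic count $b_e=\lceil u_l\eta[e]\rceil$. Put

$$Z=\sum_{e\in E_+}\frac{\partial\eta}{\partial\nu_e}(\mu)\,\big(\bar X_e(b_e)-\mu_e\big).$$

This vector is supported on $S$, is always bounded, and has unconditional mean zero. On $G_l$ it is $\tilde O(l^{-3/2})$.

For $r\in\{l-1,l\}$, equations (25) and (27) give $n^r[e]=b_e+O(l^2)$ on $E_+$. By (17), $\nu^r_e=\bar X_e(b_e)+\tilde O(l^{-2})$ there. On $k^*$ we have $\nu^r_e=\mu_e+\tilde O(l^{-3})$. Taylor's theorem now gives

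$$\eta^r=\eta+Z+\tilde O(l^{-2})\qquad(r=l-1,\ l).$$

Substitute this in (27) and (8), and use $v-u_l=O(l^2)$. For every level $v\in(u_l,u_{l+1}]$ and every $k\ne k^*$, we obtain

$$n^l_k(v,h_l)\le v\,\eta_k+u_lZ_k+\tilde O(l). \tag{28}$$

*Step 4: summing the terms.* Let $v$ be the right endpoint of the block containing $u$. It is at most the first integer above $u$ that is congruent to $\xi_l$ modulo $g_l$. Conditionally on the exploration sequences, its mean is therefore at most $u+(g_l+1)/2$.

On $G_l$, (11) and (25) give $g_l=2\sqrt{Cu_l/c}+\tilde O(1)$. Also $u_l\mathbb E[Z\mathbf 1_{G_l}]=-u_l\mathbb E[Z\mathbf 1_{G_l^c}]=o(1)$. Multiply (28) by $\Delta_k$, sum over $k$, and take expectations:

$$\tilde R^O(T)\le cu+\sqrt{Ccu}+\tilde O(l).$$

Apply (25) with $l$ replaced by $r$. On $G_r$, the bound (24) becomes $\tfrac32\sqrt{Ccr}+O(\log r)$. Summing over $r\le l$,

$$\tilde R^C(T)\le\sqrt{Cc}\;l^{3/2}+\tilde O(l)\le\sqrt{Ccu}+\tilde O(l).$$

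The terms $\tilde R^I$ and $\tilde R^B$ are bounded, and $l\le u^{1/3}$. This proves (iii). ∎

## Appendix D: Proof of Lemma 2

The policy runs stages of lengths $H=2^{2^s}$, $s=1,2,\dots$. It restarts at each stage with all matchings active.

In phase $r=1,2,\dots$ of a stage, each active matching is played $\lceil4^r\log H\rceil$ times, and the players then compute. For each active $k$ and each $e\in k$, the owner of $e$ takes her mean reward from the plays of $k$ in this phase, multiplies it by $2^r$, and rounds to the nearest integer $q_r$. She broadcasts $q_r$ modulo $16$.

Every player, including the sender, decodes this as the integer $q'_r\in(2q'_{r-1}-8,\ 2q'_{r-1}+8]$ with that residue, starting from $q'_0=0$. A matching is eliminated if the sum of its decoded values is more than $3M$ below the largest such sum. All players hold the same decoded values, so they always remain synchronized.

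A stage has $O(\log H)$ phases, each with one computation and $O(1)$ communication slots. By Hoeffding's inequality, with probability $1-O(H^{-2}\log H)$, every mean in every phase $r$ is within $2^{-r}$ of its expectation. The complementary event adds $O(1)$ to the expected regret of the stage.

On this event, $|q_r-2^r\mu_e|\le3/2$. Thus $|q_r-2q_{r-1}|\le9/2$ for $r\ge2$, while $q_1\in\{0,1,2\}$. By induction, all decoding is correct. No optimal matching is eliminated, and a matching that survives phase $r$ has $\Delta_k\le6M2^{-r}$. A suboptimal $k$ is therefore played $O(\Delta_k^{-2}\log H)$ times outside the communication slots.

The expected regret of the stage is thus $O((1+1/\Delta_{\min})\log H)$, with constants depending only on $M$ and $N$. The stages begun by time $t$ satisfy $\sum\log H\le4\log t$, which proves both bounds. ∎
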